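# Weighted Low Rank Approximation without Norm Bounds: Algorithms and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted low rank approximation asks for a rank $k$ matrix $L$ minimizing $\sum_{i,j}W_{ij}|A_{ij}-L_{ij}|^p$. The known additive guarantees for arbitrary weights require a bound on the norm of $L$, although the best $L$ may be enormous where the weights are small. We study the problem with no such bound. For bounded data, arbitrary weights and any $p\ge1$, we give a polynomial time algorithm that matches the mean error of every rank $k$ matrix up to an additive $\epsilon$. Its output rank is constant for $k=1$, polylogarithmic for $k=2$, and $\tilde O(n^{1-1/(k-1)})$ for fixed $k\ge3$. We then show that achieving constant output rank is NP-hard for every $k\ge2$. In fact, given $\pm1$ observations that a rank three matrix fits almost perfectly, it is NP-hard to find a matrix of any constant rank that noticeably beats the zero matrix, or whose signs noticeably beat random guessing. The same holds when a rank $14$ matrix fits the observations exactly.

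## 1 Introduction

Low rank models are often fitted to data whose entries are missing or unequally reliable. Formally, we are given $A\in\mathbb R^{n\times n'}$ with $2\le n\le n'$, a non-negative weight matrix $W\neq0$ and a parameter $k$. The goal is to find a matrix $L$ of rank at most $k$ that minimizes the mean error

$$\mathrm{err}_p(L):=\frac{\sum_{i,j}W_{ij}|A_{ij}-L_{ij}|^p}{\sum_{i,j}W_{ij}}.$$

The problem is NP-hard already for $k=1$ [Gillis and Glineur, 2011]. Most provable algorithms therefore assume that $W$ is structured, and several also let the output have rank larger than $k$ [Razenshteyn et al., 2016, Musco et al., 2020, Woodruff and Yasuda, 2024].

[Bhaskara et al., 2021] moved the assumption from the weights to the target. For $p=2$ and any weights in $[0,1]$, their greedy algorithm competes with every rank $k$ matrix satisfying $\|L\|_F^2\le\Lambda\|A\|_F^2$. It loses $\epsilon\|A\|_F^2$ in total cost and uses rank $O(k\Lambda/\epsilon^2)$. They extended the method to $p>2$ and asked whether the dependence on $\Lambda$ is necessary. The max-norm method [Srebro and Shraibman, 2005, Linial et al., 2007] makes a similar assumption: if *all* entries of $L$ lie in $[-1,1]$, then rank $O(k/\epsilon)$ suffices for an additive $\epsilon$ in $\mathrm{err}_2$.

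The closest lower bounds concern matrix completion. Combining [Hardt et al., 2014] with the recent work of [Fei et al., 2026] gives NP-hardness for any constant output rank. This requires bounded output entries and a mean squared error of $O(1/n)$. [Chawin and Haviv, 2025] allow error $\epsilon$ in each entry, for bounded or positive semidefinite outputs, and obtain a rank gap of order $1/(\epsilon^2\log(1/\epsilon))$. These results leave room for an algorithm with constant rank and small constant mean error. Since their targets are bounded, the max-norm method is such an algorithm on their instances.

**Goals.** We ask what can be guaranteed when nothing is assumed about the weights or the norm of the target, and for which $k$ a constant output rank remains possible.

### 1.1 Our results

Our first result is an algorithm whose guarantee does not involve the size of the target.

**Theorem 1.** *Fix $k\ge1$ and $p\ge1$. There is a randomized polynomial time algorithm that, given $A$ with entries in $[-1,1]$, any non-negative $W$ and $\epsilon\in(0,1)$, outputs with high probability a matrix $L'$ with*

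$$\mathrm{err}_p(L')\le \mathrm{err}_p(L)+\epsilon\quad\text{for every $L$ of rank at most $k$.}$$

*The rank of $L'$ is $O(\epsilon^{-4})$ if $k=1$, $O(\epsilon^{-4}\log^4n)$ if $k=2$, and $O(\epsilon^{-4}n^{1-\frac1{k-1}}\log^{O_k(1)}n)$ if $k\ge3$.*

**Remark.** Call $(A,W)$ a *sign instance* if $W$ is binary, $A_{ij}=\pm1$ on the observed entries (those with $W_{ij}=1$), and $A_{ij}=0$ elsewhere. Then $\sum W_{ij}=\|A\|_F^2$, so the additive term is exactly that of [Bhaskara et al., 2021]. It can be larger than theirs when most of the weight lies on small entries of $A$.

The dependence on $n$ cannot be removed for any $k\ge2$. Let $\mathrm{sgn}(z)=1$ for $z\ge0$ and $-1$ otherwise. Call a sign instance *$(r,\delta)$-unpredictable* if, for every real matrix $M$ of rank at most $r$, we have $\mathrm{err}_p(M)\ge1-\delta$ and $\mathrm{sgn}(M)$ agrees with $A$ on at most a $\frac12+\delta$ fraction of the observed entries. Both thresholds are the trivial ones: the zero matrix has error $1$, and a constant matrix gets half of the signs right.

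**Theorem 2.** *For all fixed $p\ge1$, $r\geq 1$ and $\delta>0$, it is NP-hard to distinguish $(r,\delta)$-unpredictable sign instances from those that admit both a rank $3$ matrix with $\mathrm{err}_p\le\delta$ and a rank $2$ matrix with $\mathrm{err}_p\le\frac34+\delta$.*

Thus the dependence on $\Lambda$ is necessary, already for $k=2$ and $\epsilon=1/5$. Together the two theorems give a threshold. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, sign instances admit additive approximation with output rank depending only on $k$ and $\epsilon$ if and only if $k=1$.

Theorem 2 relies only on published results. Three recent preprints on the hardness of games allow us to sharpen it.

**Theorem 3.** *For all fixed $p\ge1$, $r\ge1$ and $\delta>0$, it is NP-hard to distinguish $(r,\delta)$-unpredictable sign instances from each of the following:*

*(a) those with an exact completion of rank at most $14$, using [Fei et al., 2026];*

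*(b) those with an exact completion of rank at most $8$, using [OpenAI, 2026a];*

*(c) those that admit a rank $2$ matrix with $\mathrm{err}_p\le\delta$, using [OpenAI, 2026b].*

The algorithm rests on a structural fact: damping the large entries of a low rank matrix gives a matrix of small factorization norm, however large those entries were.

For hardness, the difficulty is that the output $M$ is unbounded too, so spectral estimates do not control it. We approximate $\mathrm{sgn}(M)$ by a bounded number of blocks, outside a small exceptional set. The observed entries are sparse and could all lie in that set. The main new ingredient, Lemma 8, rules this out: a relation of bounded VC dimension that is rare for independent Gaussians is also rare for correlated ones, in every dimension.

### 1.2 Notation and overview

Scalar functions act on matrices entrywise, and $\circ$ is the entrywise product. For functions on a probability space, $\|\cdot\|$ is the $L^2$ norm. A hyperplane *cuts* a polytope if there are vertices strictly on both sides of it. Both parts of the paper use the simplicial partition theorem. We state it with each simplex closed and intersected with a bounding simplex.

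**Partition theorem** ([Matoušek, 1992]). *For each $r\ge2$ there are constants $b$ and $C$ with the following property. Take $m$ points in general position in a simplex $\Delta\subset\mathbb R^r$, and an integer $2\le h<m$. The points can be partitioned into classes with sizes in $[h,2h)$, each contained in a polytope $\Delta_i\subseteq\Delta$ with at most $b$ vertices, so that every hyperplane cuts at most $C(m/h)^{1-1/r}$ of these polytopes.*

Section 2 proves Theorem 1, and Section 3 proves Theorems 2 and 3.

## 2 Algorithm for unbounded targets

**Outline.** Let $\gamma_2(Z)$ be the minimum of $\max_i\|\mathbf x_i\|_2\cdot\max_j\|\mathbf y_j\|_2$ over factorizations $Z_{ij}=\langle\mathbf x_i,\mathbf y_j\rangle$ in any dimension. This is a norm whose balls are described by semidefinite constraints. It is unchanged by negating rows or columns, and tensoring the vectors gives $\gamma_2(Z\circ Z')\le\gamma_2(Z)\gamma_2(Z')$. Define the odd function

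$$\psi(z)=ze^{-|z|}.$$

We show that $\psi(\epsilon L)/\epsilon$ fits $A$ nearly as well as $L$ and has small $\gamma_2$ norm. A convex program can then compete with it. We start with matrices whose factorization involves no cancellation.

**Lemma 4.** *Let $X$ have at most $n$ rows and be a sum of $b$ non-negative matrices of rank at most one. Then $\gamma_2(\psi(X))\le C_0\,b\,(2+\log_2n)^{b-1}$, for an absolute constant $C_0$.*

*Proof.* First let $X_{ij}=\alpha_i\beta_j$ with $\alpha_i,\beta_j\ge0$. The function $z\mapsto\psi(e^z)$ is a Schwartz function. By Fourier inversion there is an integrable $g$ with

$$\psi(\alpha\beta)=\int g(\omega)\,\alpha^{\mathrm i\omega}\beta^{\mathrm i\omega}\,d\omega\qquad(\alpha,\beta>0).$$

The real part of the integrand is $|g(\omega)|$ times an inner product of unit vectors in $\mathbb R^2$, one depending on $\alpha$ and one on $\beta$. Giving zero vectors to zero rows and columns, we obtain $\gamma_2(\psi(X))\le C_0:=\int|g|$.

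Next, $e^{-X}=\int_0^\infty\mathbf 1[X\le z]\,e^{-z}dz$. With the rows sorted by $\alpha_i$, each column of $\mathbf 1[X\le z]$ is the indicator of a prefix. A prefix is a disjoint union of at most $2+\log_2n$ dyadic intervals, and a row lies in at most that many dyadic intervals. Hence $\gamma_2(e^{-X})\le2+\log_2n$.

For $X=X_1+\dots+X_b$, the matrix $\psi(X)$ is the sum over $l$ of the entrywise product of $\psi(X_l)$ with all $e^{-X_{l'}}$, $l'\ne l$. The bound follows. □

A general matrix can be split into such blocks by a partition tree. Range searching structures were used to factor incidence matrices by [Larsen, 2014].

**Lemma 5.** *If $L$ has $n$ rows and rank at most $k$, then $\gamma_2(\psi(L))\le\mu_k(n)$, where*

$$\mu_1(n)=O(1),\qquad\mu_2(n)=O(\log^2n),\qquad\mu_k(n)^2=O\big(n^{1-\frac1{k-1}}\log^{O_k(1)}n\big)\quad(k\ge3).$$

*Proof.* For $k=1$, negate rows and columns and apply Lemma 4. Let $k\ge2$ and $r=k-1$. By continuity we may perturb the factors of $L$. After negating rows, we may therefore assume that $L_{ij}=s_i\ell_j(z_i)$, where $s_i>0$, the points $z_i\in\mathbb R^r$ are in general position, and the $\ell_j$ are affine functions.

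We build a tree in which each node holds a set of points and a polytope containing them, with at most $b=b(r)$ vertices. The root holds all the points, and the children of a node partition its points. A leaf holds one point, which is also its polytope. Call a node *canonical* for column $j$ if the hyperplane $\ell_j=0$ cuts the polytopes of all its proper ancestors, but not its own. (A constant $\ell_j$ cuts nothing.) For each $j$, every root-to-leaf path contains exactly one canonical node.

For $r=1$, use a balanced binary tree on the sorted points, with convex hulls as polytopes. Here $b=2$, the depth is $O(\log n)$, and each column has $K=O(\log n)$ canonical nodes.

For $r\ge2$, split a node with $m>16$ points by the partition theorem with $h=\lceil\sqrt m\rceil$, and split smaller nodes into singletons. The depth is $O(\log\log n)$. The largest number $K(m)$ of canonical nodes in a tree on at most $m$ points satisfies

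$$K(m)\le\sqrt m+Cm^{(1-1/r)/2}K(3\sqrt m).$$

So $\bar K(m)=K(m)/m^{1-1/r}$ satisfies $\bar K(m)\le1+3C\bar K(3\sqrt m)$, which gives $K=K(n)=O(n^{1-1/r}\log^{O_k(1)}n)$.

Associate with each node the block formed by its rows and the columns for which it is canonical. These blocks partition the matrix. Within a block, each $z_i$ is a convex combination of the vertices of the polytope, and no $\ell_j$ takes both a positive and a negative value on those vertices. After negating columns, the block is thus a sum of $b$ non-negative matrices of rank at most one.

By Lemma 4, each block of $\psi(L)$ has a factorization with all squared lengths $O_k(\log^{b-1}n)$. Place these factorizations in mutually orthogonal spaces and add them. A row occurs in at most $\mathrm{depth}+1$ blocks and a column in at most $K$. Therefore

$$\gamma_2(\psi(L))=O_k\Big(\log^{b-1}n\cdot\sqrt{(\mathrm{depth}+1)K}\Big).\qquad\square$$

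### 2.1 Algorithm and analysis

Write $\|X\|_W=(\sum W_{ij}|X_{ij}|^p/\sum W_{ij})^{1/p}$.

**Algorithm 1** Weighted approximation without a norm bound

1. Minimize $\|A-Z\|_W$ subject to $\gamma_2(Z)\le\mu:=\mu_k(n)/\epsilon$, to additive accuracy $\epsilon$.
2. Factor $Z_{ij}=\langle\mathbf x_i,\mathbf y_j\rangle$ with vectors of length $O(\sqrt\mu)$.
3. Draw $k'=O_p(\mu^2/\epsilon^2)$ independent standard Gaussian vectors $\mathbf g_t$.
4. Return $L'_{ij}=\frac1{k'}\sum_t\langle\mathbf g_t,\mathbf x_i\rangle\langle\mathbf g_t,\mathbf y_j\rangle$.

*Proof of Theorem 1.* The function $\phi(z)=\psi(\epsilon z)/\epsilon$ is $1$-Lipschitz, and $|\phi(a)-a|\le\epsilon$ for $|a|\le1$. Hence $|A_{ij}-\phi(L_{ij})|\le|A_{ij}-L_{ij}|+\epsilon$. For any $L$ of rank at most $k$, Lemma 5 shows that $\phi(L)$ is feasible in Step 1. So is the zero matrix, and thus

$$\|A-Z\|_W\le\min\{1,\|A-L\|_W\}+2\epsilon.$$

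Each summand in Step 4 has mean $Z_{ij}$ and $L^q$ norm $O_q(\mu)$ for every $q$. The Marcinkiewicz–Zygmund inequality gives $\mathbb E|L'_{ij}-Z_{ij}|^p\le(C_p\mu/\sqrt{k'})^p\le\epsilon^p$. So $\|L'-Z\|_W\le2\epsilon$ with probability at least $1/2$. We can check this and repeat if it fails. Then $\mathrm{err}_p(L')\le\mathrm{err}_p(L)+O_p(\epsilon)$, and rescaling $\epsilon$ completes the proof. □

## 3 Hardness for every constant output rank

We compose a projection game with a gadget and analyze it through influences, following the general scheme of [Dinur et al., 2009]. The first two subsections supply the tools for handling unbounded matrices. Throughout, we may assume $r\ge2$.

### 3.1 Identifying a block structure

The following is a form of the regularity of semialgebraic relations (compare [Alon et al., 2005]). It matters for us that the rows are partitioned without looking at the columns. Let $\mathcal S_s$ be the set of probability vectors in $\mathbb R^s$, and let $b=b(r)$ be as in the partition theorem.

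**Lemma 6.** *For every $r$ and $\kappa>0$ there is an $s$ with the following property. Let $\Omega$ be a finite probability space with positive rational probabilities, and let $\mathbf x:\Omega\to\mathbb R^r$. There are polytopes $\Delta_1,\dots,\Delta_s$, called cells, with at most $b$ vertices each, and a map $f:\Omega\to\mathcal S_s$, such that*

*(a) $f_i(\omega)>0$ implies $\mathbf x(\omega)\in\Delta_i$;*

*(b) for every $\mathbf y$, the cells on which $\mathrm{sgn}\langle\cdot,\mathbf y\rangle$ is not constant have total mass $\sum\mathbb Ef_i\le\kappa$.*

*Proof.* Replace each $\mathbf x(\omega)$ by a number of copies proportional to the probability of $\omega$, so that the total $m\ge2s$ is a multiple of $s$. Perturb the copies into general position inside a fixed simplex, and apply the partition theorem with $h=m/s$. There are at most $s$ classes, and those cut by any hyperplane have mass at most $2Cs^{-1/r}$. This is at most $\kappa$ for large $s$.

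Let the perturbation tend to zero along a subsequence on which the partition is fixed and the vertices converge. Cutting is an open condition, so the bound holds for the limit polytopes. Let $f_i(\omega)$ be the fraction of copies of $\omega$ in class $i$, adding cells of mass zero if needed. The cells in (b) are all cut by the hyperplane $\langle\cdot,\mathbf y\rangle=-z$ for small enough $z>0$. □

We view $f$ as assigning a random cell to $\omega$. Call a pair of cells $(\Delta,\Delta')$ *mixed* if $\mathrm{sgn}\langle\mathbf x,\mathbf y\rangle$ is not constant on $\Delta\times\Delta'$. By bilinearity, this can be checked on pairs of vertices.

Say that a relation $\mathcal R$ has *growth* $D$ if, for all $m\ge2$ and $y_1,\dots,y_m$, there are at most $m^D$ sets of the form $\{j:(x,y_j)\in\mathcal R\}$.

**Lemma 7.** *Apply Lemma 6 separately to two families of vectors. Under the product of the two distributions on cells, the mixed pairs have mass at most $2b\kappa$. Being mixed is a relation of growth $D$, where $D$ depends only on $r$.*

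*Proof.* For a mixed pair, the table of signs on vertex pairs has a non-constant row or column. So some vertex of one cell has non-constant sign on the other cell. Applying (b) to each vertex, on each side, gives the first claim.

Now fix $m$ cells. Against their at most $bm$ vertices, vectors in $\mathbb R^r$ have at most $(bm+1)^r$ sign patterns, by Sauer's lemma. The patterns of the vertices of $\Delta$ determine which of the $m$ cells it is mixed with. There are thus at most $(bm+1)^{rb}\le m^D$ possibilities, for a suitable $D$. □

### 3.2 Rare relations in Gaussian space

Call a pair of finitely valued random variables $(I,I')$ *$\rho$-Gaussian* if it can be generated as follows. Draw standard Gaussian vectors $X,Y$ that are jointly Gaussian with $\|\mathbb E\,YX^T\|_{\rm op}\le\rho$. Then generate $I$ from $X$ and $I'$ from $Y$, using independent extra randomness.

**Lemma 8.** *For every integer $D\geq1$ and $\rho,\epsilon\in(0,1)$ there is a $\kappa'>0$ with the following property. Let $(I,I')$ be $\rho$-Gaussian and let $\mathcal R$ have growth $D$. If $\mathcal R$ has mass at most $\kappa'$ under the product of the laws of $I$ and $I'$, then $\Pr[(I,I')\in\mathcal R]\le\epsilon$.*

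*Proof.* We may assume that $\mathbb E\,YX^T$ is $\rho$ times the identity. Indeed, a general cross-covariance $C$ is obtained from this case by multiplying $Y$ by $C/\rho$ and adding independent Gaussian noise, and this can be made part of generating $I'$.

Keep the rules for generating $I$ and $I'$ fixed. Let $h(t)$ be the probability of $\mathcal R$ when the cross-covariance is $t$ times the identity. We are given $h(0)\le\kappa'$ and must bound $h(\rho)$. Put $l=D+1$. We claim that if $0\le t\le t'\le\rho$ and $t'-t\le(1-\rho)/\sqrt l$, then

$$h(t')^l\le m\,h(t)+m^D\Big/\binom ml\qquad\text{for all }m\ge l.\tag{1}$$

Take independent standard Gaussian vectors $Z_0,\dots,Z_m$, and one more, $Z_S$, for each $l$-subset $S\subseteq[m]$. Define

$$Y_j=\sqrt\rho\,Z_0+\sqrt{1-\rho}\,Z_j,\qquad X_S=\frac t{\sqrt\rho}Z_0+\frac{t'-t}{\sqrt{1-\rho}}\sum_{j\in S}Z_j+cZ_S.$$

We can choose $c$ to make $X_S$ standard, since $t^2/\rho+l(t'-t)^2/(1-\rho)\le1$. The correlation of $X_S$ and $Y_j$ is $t'$ for $j\in S$ and $t$ otherwise. Generate $I_S$ from $X_S$ and $I'_j$ from $Y_j$, all with independent extra randomness, and put $E_S=\{j:(I_S,I'_j)\in\mathcal R\}$.

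Fix $S$. Comparing covariances shows that $(X_S,(Y_j)_{j\in S})$ has the same law as if we had set

$$Y_j=t'X_S+\sqrt{\rho-t'^2}\,Z'_0+\sqrt{1-\rho}\,Z'_j$$

with fresh Gaussians. In this representation, the $l$ events $j\in E_S$ are independent and equally likely given $(X_S,I_S,Z'_0)$. Jensen's inequality gives $\Pr[S\subseteq E_S]\ge h(t')^l$. A union bound over $j\notin S$ then gives

$$\Pr[E_S=S]\ge h(t')^l-m\,h(t).$$

In every outcome the sets $E_S$ take at most $m^D$ values, so at most $m^D$ sets $S$ satisfy $E_S=S$. Summing over $S$ proves (1).

The last term of (1) tends to zero as $m\to\infty$. Hence for each $\epsilon_1>0$ there is an $\epsilon_0>0$, depending only on $\epsilon_1$ and $D$, such that $h(t)\le\epsilon_0$ implies $h(t')\le\epsilon_1$. Apply this $\lceil\sqrt l/(1-\rho)\rceil$ times to pass from $0$ to $\rho$. □

### 3.3 The gadget

We need two distributions that a low rank matrix tells apart, although their conditional expectation operators nearly coincide.

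**Definition.** A *$(d,\rho,\eta)$-gadget* consists of finite sets $U,V$ and two rational distributions $\nu_a$, $a=\pm1$, on tuples $(u_1,\dots,u_d,v)\in U^d\times V$. Both are symmetric in the $u_i$, and they satisfy the following conditions.

- **(G1)** Under each $\nu_a$, the $u_i$ are independent and uniform. The law of $v$ has full support and does not depend on $a$.
- **(G2)** Let $T_af(v)=\mathbb E_a[f(u_1)\mid v]$. If $\mathbb Ef=0$, then $\sqrt d\,\|T_af\|\le\rho\|f\|$ and $\sqrt d\,\|T_+f-T_-f\|\le\eta\|f\|$.
- **(G3)** The support of each $\nu_a$ is a connected bipartite graph on $U^d\cup V$.

Our gadgets hide the sign $a$ in an equation $y-c=a\sigma t$. The row knows $(\sigma,y)$ and the column knows $(t,c)$, so the rank two matrix $(y-c)/(\sigma t)$ recovers $a$. Using many scales to hide the direction of a difference goes back to work on maximum acyclic subgraph [Charikar et al., 2007, Guruswami et al., 2008]. A related separation of sign rank from discrepancy is due to [Hatami et al., 2020].

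**Lemma 9.** *For every integer $R\geq 2$ there is a finite set $\Phi$ of positive integers with the following property. For all $N$ and $f:[R]\times\mathbb Z_N\to\mathbb R$, the functions $h_a(t,c)=\mathbb E_\sigma f(\sigma,c+a\sigma t)$ on $\Phi\times\mathbb Z_N$ satisfy $\|h_+-h_-\|^2\le\frac8R\|f\|^2$. All measures here are uniform.*

*Proof.* Let $\Phi$ consist of all products of the primes up to $2R$ with exponents in $\{0,\dots,E\}$. For large $E$, we have $|i\Phi\,\triangle\,\Phi|\le|\Phi|/R$ for all $i\in[2R]$.

Let $B$ have entry $\mathbf 1[y=c+\sigma t]-\mathbf 1[y=c-\sigma t]$ in row $(\sigma,y)$ and column $(t,c)$, so that $h_+-h_-=B^Tf/R$. The entry of $BB^T$ at $((\sigma,y),(\sigma',y'))$ is

$$\sum_{t\in\Phi}\ \sum_{a,a'=\pm1}aa'\,\mathbf 1[y-y'\equiv(a\sigma-a'\sigma')t].$$

Sum the absolute values over $y'$. For $\sigma'=\sigma$ we get at most $4|\Phi|$. For $\sigma'\ne\sigma$, the positive terms come from $\pm|\sigma-\sigma'|\Phi$ and the negative ones from $\pm(\sigma+\sigma')\Phi$. After cancellation at most $4|\Phi|/R$ terms remain. So every absolute row sum is at most $8|\Phi|$, and $\|B\|_{\rm op}^2\le8|\Phi|$. Passing from sums to averages gives the claim. □

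**Items and records.** Fix large even integers $H,N$, chosen after $R$ and $\Phi$. An *item* is a triple $(x,\sigma,y)\in[H]\times[R]\times\mathbb Z_N$, and $x$ is its *name*. Given $a$, draw $m$ independent uniform items and a uniform $t\in\Phi$, and set $c_i=y_i-a\sigma_it\bmod N$. The *record* consists of $t$ and the pairs $(x_i,c_i)$ in uniformly random order. It is uniform on $\Phi\times([H]\times\mathbb Z_N)^m$ for both values of $a$.

Let $f$ be a mean zero function of an item, and let $\bar T_af$ be the conditional expectation of $f(\text{item }1)$ given the record. Then

$$\bar T_af=\frac1m\sum_{i=1}^m\mathbb E_\sigma f(x_i,\sigma,c_i+a\sigma t).$$

Given $t$, the summands are independent and have mean zero. Using Lemma 9 for each name, we obtain

$$m\|\bar T_af\|^2\le\|f\|^2,\qquad m\|\bar T_+f-\bar T_-f\|^2\le\tfrac8R\|f\|^2.\tag{2}$$

**Lemma 10.** *For every $d$, rational $\epsilon\in(0,1)$ and $\eta>0$, there is a $(d,\sqrt{1-\epsilon},\eta)$-gadget and a $U\times V$ matrix $K$ of rank at most $d+1$ with the following property. Under $\nu_a$, the entry $K(u_1,v)$ lies in $\{0,a\}$ and equals $a$ with probability at least $1-2\epsilon$. For $d=2$ there is also such a matrix of rank at most $2$, with probability at least $\frac14-2\epsilon$.*

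*Proof.* Take $m=d$ and $R\ge8/\eta^2$. Let the $u_i$ be the items. Let $v$ be the record, replaced by a symbol $\bot$ independently with probability $\epsilon$. Condition (G1) is clear. Since $T_af(\bot)=0$ when $\mathbb Ef=0$, (G2) follows from (2). The symbol $\bot$ is adjacent to all of $U^d$, which gives (G3).

Represent residues in $[0,N)$ and put $\Theta=R\max\Phi$. Call $v$ *usable* if it is a record with distinct names and all $c_i\in[\Theta,N-\Theta)$. For large $H,N$ this has probability at least $1-2\epsilon$. In that case $y_i=c_i+a\sigma_it$ holds over the integers.

For usable $v$, let $P_v$ be the polynomial of degree less than $d$ with $P_v(x_i)=c_i$. Define

$$K((x,\sigma,y),v)=\frac{y-P_v(x)}{\sigma t},$$

and let all other columns be zero. Each column is a combination of $y/\sigma,1/\sigma,x/\sigma,\dots,x^{d-1}/\sigma$, so the rank is at most $d+1$. Also $K(u_1,v)=a$ whenever $v$ is usable.

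For the rank two matrix, keep only the rows with an even name and the usable columns with exactly one even name. On these use $(y-c)/(\sigma t)$, where $c$ is the value paired with the even name in $v$. Set all other rows and columns to zero. The entry at $(u_1,v)$ is $a$ if $x_1$ is even, $x_2$ is odd and $v$ is usable. Otherwise it is zero. □

### 3.4 Single constraint analysis

Fix a gadget with $\rho<1$, and a map $\pi:\Sigma\to\Gamma$ whose fibers have size at most $d$. Given $a$, sample $\mathbf u\in U^\Sigma$ and $\mathbf v\in V^\Gamma$ by drawing $((u_\ell)_{\ell\in\pi^{-1}(j)},v_j)$ from $\nu_a$, independently for each $j\in\Gamma$. For a small fiber, discard the extra $u_i$. By (G1), $\mathbf u$ and $\mathbf v$ each have a product law that depends on neither $a$ nor $\pi$.

For a scalar or vector valued function on a product space, write $f=\sum_Sf_S$ for its orthogonal (Efron–Stein) decomposition. Set

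$$f^\lambda=\sum_S(1-\lambda)^{|S|}f_S,\qquad \mathrm{Inf}_\ell(f)=\sum_{S\ni\ell}\|f_S\|^2.$$

If $f$ takes values in $\mathcal S_s$, then $\sum_\ell\mathrm{Inf}_\ell(f^\lambda)\le\max_jj(1-\lambda)^{2j}\le1/\lambda$.

To form the *Gaussian version* of a function, choose an orthonormal basis containing $1$ for each coordinate, and expand the function in products of basis elements. Then replace the non-constant basis elements by independent standard Gaussians.

**Invariance principle** ([Mossel et al., 2010, Section 3]). *For every finite probability space $\Omega$ and $\lambda,\zeta'\in(0,1)$ there is a $\tau_0>0$ such that the following holds for all $m$. If $h:\Omega^m\to[0,1]$ and all influences of $h^\lambda$ are at most $\tau_0$, then the Gaussian version $\tilde h$ of $h^\lambda$ satisfies $\|\mathrm{dist}(\tilde h,[0,1])\|\le\zeta'$.*

**Lemma 11.** *For every $(d,\rho,\eta)$-gadget, $s$ and $\zeta\in(0,1)$ there are $\lambda,\tau>0$, independent of $\Sigma,\Gamma,\pi$, with the following property. Let $f:U^\Sigma\to\mathcal S_s$ and $g:V^\Gamma\to\mathcal S_s$, and put $F=f^\lambda$, $G=g^\lambda$. Suppose that*

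*(i) no $\ell$ has both $\mathrm{Inf}_\ell(F)>\tau$ and $\mathrm{Inf}_{\pi(\ell)}(G)>\tau$;*

*(ii) the sum of $\|F_S\|^2$ over sets $S$ on which $\pi$ is not injective is at most $\zeta^2$.*

*Then the distributions $P_a(i,i')=\mathbb E_a[f_i(\mathbf u)g_{i'}(\mathbf v)]$ satisfy $|P_+-P_-|\le\frac\eta{1-\rho}+4\zeta$ entrywise. Moreover, each $P_a$ is entrywise within $5\zeta$ of the law of a $\rho$-Gaussian pair.*

*Proof.* **Adding noise.** By (G1) and the independence of the fibers, $\mathbb E_a[(f_i)_S(g_{i'})_J]=0$ unless $\pi(S)=J$. By (G3), the maximal correlation between $(u_1,\dots,u_d)$ and $v$ is at most some $\rho_1<1$ under both distributions.

Group the sets $S$ by $J=\pi(S)$. By tensorization, the pairing on the $J$th group has norm at most $\rho_1^{|J|}$. Noise changes the two functions in this group by relative amounts at most $\lambda d|J|$ and $\lambda|J|$. Hence

$$|P_a(i,i')-\mathbb E_aF_iG_{i'}|\le(d+1)\lambda\max_jj\rho_1^j\le\zeta$$

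for a small enough $\lambda$, which we now fix.

**Comparing the two signs.** For scalar functions $\varphi$ of $\mathbf u$ and $\chi$ of $\mathbf v$, define

$$\mathcal B_a(\varphi,\chi)=\sum_{S:\ \pi\text{ injective on }S}\mathbb E_a[\varphi_S\,\chi_{\pi(S)}].$$

By (ii) and Cauchy–Schwarz,

$$|P_a(i,i')-\mathcal B_a(F_i,G_{i'})|\le2\zeta.\tag{3}$$

On the $J$th group, $\mathcal B_a$ is given by the tensor product over $j\in J$ of the maps $(\varphi_\ell)_{\ell\in\pi^{-1}(j)}\mapsto\sum_\ell T_a\varphi_\ell$, acting on tuples of mean zero functions. By (G2), each map has norm at most $\rho$, and changes by at most $\eta$ in norm when $a$ is flipped. So $\mathcal B_a$ has norm at most $1$. Flipping one factor at a time shows that $\mathcal B_+-\mathcal B_-$ has norm at most $\max_jj\rho^{j-1}\eta\le\eta/(1-\rho)$. With (3), this proves the first claim.

**Removing influential coordinates.** Take $\tau_0$ from the invariance principle for both $U$ and $V$, with $\zeta'=\zeta/(2s)$. Let $\Sigma_0$ and $\Gamma_0$ be the coordinates with influence above $\tau_0$ on $F$ and $G$ respectively. Each set has size at most $1/(\lambda\tau_0)$. Average $F$ over $\Sigma_0$ and $G$ over $\Gamma_0$ to get $F^\circ$ and $G^\circ$.

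The quantity $\mathcal B_a(F_i-F_i^\circ,G_{i'})$ involves only components of $G$ that meet $\pi(\Sigma_0)$. Likewise, $\mathcal B_a(F_i^\circ,G_{i'}-G_{i'}^\circ)$ involves only components of $F$ that meet $\pi^{-1}(\Gamma_0)$. For $\tau\le\tau_0$, condition (i) therefore gives

$$|\mathcal B_a(F_i,G_{i'})-\mathcal B_a(F_i^\circ,G_{i'}^\circ)|\le(1+\sqrt d)\sqrt{\tau/(\lambda\tau_0)}.\tag{4}$$

Choose $\tau$ so that this is at most $\zeta$.

**Passing to Gaussians.** Let $\tilde F(X)$ and $\tilde G(Y)$ be the Gaussian versions of $F^\circ$ and $G^\circ$. Make $X,Y$ jointly Gaussian, with the cross-covariance that the corresponding basis functions have under $\mathbb E_a$. This matrix is block diagonal over the fibers, and has norm at most $\rho$ by (G2).

Within a fiber, a product of two or more distinct coordinates of $X$ is orthogonal to constants and to every coordinate of $Y$. Only sets on which $\pi$ is injective contribute, and so

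$$\mathbb E\,\tilde F_i\tilde G_{i'}=\mathcal B_a(F_i^\circ,G_{i'}^\circ).$$

Averaging commutes with noise and does not increase influences, so the invariance principle applies to every $F_i^\circ$ and $G_{i'}^\circ$. The coordinates of $\tilde F$ sum to $1$. Set the negative ones to zero and renormalize. This gives a point of $\mathcal S_s$, and moves $\tilde F$ in $\ell_1$ by twice its negative mass. The change thus has $L^2$ norm at most $2s\zeta'=\zeta$.

Do the same for $\tilde G$, and sample $I$ and $I'$ from the resulting probability vectors. This pair is $\rho$-Gaussian, and its law is entrywise within $2\zeta$ of $\mathbb E\,\tilde F_i\tilde G_{i'}$. Adding (3) and (4) proves the second claim. □

### 3.5 Reduction and analysis

A *$d$-to-$1$ game* is a multiset of constraints $(w,w',\pi)$. Here $w$ is a left vertex, $w'$ is a right vertex, and $\pi:\Sigma\to\Gamma$ has fibers of size at most $d$. A labeling satisfies the constraint if $\pi$ maps the label of $w$ to that of $w'$. The *value* is the largest fraction of constraints that a labeling satisfies.

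**Hardness of games.** *For every $\xi>0$ there is a constant bound on the alphabets for which it is NP-hard to distinguish $d$-to-$1$ games of value at most $\xi$ from those of value*

- *at least $1-\xi$, for $d=2$ [Dinur et al., 2018, Khot et al., 2023] and for $d=1$ [OpenAI, 2026b];*
- *exactly $1$, for $d=4$ [Fei et al., 2026] and for $d=2$ [OpenAI, 2026a].*

A game is *$Q$-smooth* if, for every left vertex and any two distinct labels, a random constraint at that vertex merges them with probability at most $1/Q$. As in [Khot, 2002], we can impose this for any constant $Q$. Draw $Q$ independent constraints $(w_j,w'_j,\pi_j)$ and a uniform $t\in[Q]$. The new left vertex is $(w_1,\dots,w_Q)$. The new right vertex consists of $t$ and this tuple with $w_t$ replaced by $w'_t$. Labels are tuples, and the new map applies $\pi_t$ in position $t$ and the identity elsewhere.

The new game is $d$-to-$1$. It is $Q$-smooth, since two labels that differ in position $j$ can be merged only if $t=j$. Its value is unchanged: labelings extend coordinatewise, and conversely, fixing $t$ and the other $Q-1$ constraints turns a new labeling into an old one.

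**The test.** Given a game and a gadget, choose a uniform constraint $(w,w',\pi)$ and a uniform sign $a$. Sample $\mathbf u,\mathbf v$ as in Section 3.4. Output the row $(w,\mathbf u)$, the column $(w',\mathbf v)$ and the sign $a$. For any distribution on such triples, define

$$\mathrm{bias}(M)=\big|\mathbb E[a\cdot\mathrm{sgn}\,M(\text{row},\text{column})]\big|.$$

**Lemma 12.** *For all $r,d$ and $\rho,\epsilon\in(0,1)$ there is an $\eta>0$ such that every $(d,\rho,\eta)$-gadget has constants $Q$ and $\xi>0$ with the following property. If a $d$-to-$1$ game is $Q$-smooth and has value at most $\xi$, then every $M$ of rank at most $r$ has bias at most $5\epsilon$ in the test.*

*Proof.* Take $D$ from Lemma 7, then $\kappa'$ from Lemma 8, and then $s$ from Lemma 6 with $\kappa=\kappa'/(4b)$. None of these depends on the gadget. Set

$$\eta=\frac{\epsilon(1-\rho)}{s^2},\qquad\zeta=\frac{\min\{\epsilon,\kappa'\}}{20s^2}.$$

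Given the gadget, take $\lambda,\tau$ from Lemma 11.

Write the entries of $M$ as inner products of row and column vectors in $\mathbb R^r$. Apply Lemma 6 separately to the vectors belonging to each vertex. This gives maps $f_w:U^\Sigma\to\mathcal S_s$ and $g_{w'}:V^\Gamma\to\mathcal S_s$. Call a constraint *good* if its two maps satisfy (i) and (ii) of Lemma 11.

Few constraints are bad. Label each vertex with a uniformly random coordinate of influence above $\tau$ on its function $f_w^\lambda$ or $g_{w'}^\lambda$, and arbitrarily if there is none. There are at most $1/(\lambda\tau)$ such coordinates, so a constraint violating (i) is satisfied with probability at least $(\lambda\tau)^2$. For $\xi\le\epsilon(\lambda\tau)^2$, at most an $\epsilon$ fraction violate (i).

By smoothness, the sum in (ii) has expectation at most $\max_jj^2(1-\lambda)^{2j}/Q\le1/(\lambda^2Q)$. For $Q\ge1/(\epsilon\lambda^2\zeta^2)$, at most an $\epsilon$ fraction violate (ii).

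Now fix a good constraint. The distribution $P_a$ is the joint law of the cells assigned to the row and the column. By Lemma 7, the product of its marginals gives the mixed pairs mass at most $\kappa'/2$. The $\rho$-Gaussian law from Lemma 11 is within $\ell_1$ distance $5\zeta s^2\le\min\{\epsilon,\kappa'\}/4$ of $P_a$. So the product of the marginals of that law gives the mixed pairs mass at most $\kappa'$. Lemma 8 now implies $P_a(\text{mixed})\le2\epsilon$.

On a pair that is not mixed, the two cells determine $\mathrm{sgn}\,M$. The bias conditioned on this constraint is therefore at most

$$\tfrac12\Big(\sum_{i,i'}|P_+(i,i')-P_-(i,i')|+P_+(\text{mixed})+P_-(\text{mixed})\Big)\le\tfrac12(2\epsilon+4\epsilon)=3\epsilon.$$

The bad constraints add at most $2\epsilon$. □

The gadget is rational and the alphabets are constant. So the test is the uniform distribution on a polynomial size list of triples, with repetitions. We next turn this list into a sign instance, whose bias is measured on a uniform observed entry.

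**Lemma 13.** *Fix $r$ and $\epsilon>0$. A list of triples $(i_e,j_e,a_e)$, $e\in[m]$, can be converted in polynomial time into a sign instance such that*

*(a) for every $L$ there is an $L'$ of the same rank with $\mathrm{err}_p(L')=\mathbb E_e|L_{i_ej_e}-a_e|^p$;*

*(b) the largest bias of a matrix of rank at most $r$ increases by at most $\epsilon$.*

*Proof.* Take $s$ from Lemma 6 with $\kappa=\epsilon/(8b)$, and let $q$ be the least prime above $\max\{m,(2s^2/\epsilon)^2\}$. Replace row $i$ by copies $(i,x,y)$ and column $j$ by copies $(j,z,c)$, with $x,y,z,c\in\mathbb F_q$. For each $e$, observe the value $a_e$ at all entries $((i_e,x,y),(j_e,z,c))$ with $y=xz+c+e$. These sets of entries are disjoint and each has size $q^3$. Copying the rows and columns of $L$ proves (a).

The entries for $e$ form a $q$-regular bipartite graph. Two distinct rows have one common neighbor if their $x$ values differ, and none otherwise. So the second singular value is $\sqrt q$.

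Given $M$ of rank at most $r$, apply Lemma 6 to the copies of $i_e$ and to those of $j_e$. The probability of any pair of cells changes by at most $q^{-1/2}$ when a uniform entry for $e$ is replaced by a uniform entry of the whole block. By Lemma 7, the average of $\mathrm{sgn}\,M$ changes by at most $s^2/\sqrt q+4b\kappa\le\epsilon$.

Finally, choose one uniform copy of each row and column independently. The resulting submatrix has rank at most $r$, and its expected signs are the block averages. This proves (b). □

*Proof of Theorem 2.* Assume $\delta<1/2$, and take a positive rational $\epsilon\le\delta/(6p)$. Set $d=2$ and $\rho=\sqrt{1-\epsilon}$. Take $\eta$ from Lemma 12 for rank $r+1$, then the gadget of Lemma 10, and then $Q$ and $\xi$. Decrease $\xi$ until $\xi(1+\max|K|)^p\le\epsilon$ for both matrices $K$ of Lemma 10. Start from a hard $2$-to-$1$ game with parameter $\xi$, make it $Q$-smooth, form the test, and apply Lemma 13 for rank $r+1$.

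Suppose that a labeling $\ell$ satisfies a $1-\xi$ fraction of the constraints. Define

$$L((w,\mathbf u),(w',\mathbf v))=K(u_{\ell(w)},v_{\ell(w')}).$$

Its rank is at most that of $K$. On a satisfied constraint, the arguments of $K$ are distributed as $(u_1,v)$ under $\nu_a$. The other constraints contribute at most $\epsilon$ to the error. The two matrices of Lemma 10 thus give errors at most $3\epsilon$ and $\frac34+3\epsilon$.

Suppose instead that the value is at most $\xi$. Then every matrix of rank at most $r+1$ has bias at most $6\epsilon$, which gives the claim about signs. Let $M$ have rank at most $r$, and let $\bar M$ be $M$ with its entries clipped to $[-1,1]$. On observed entries,

$$|A_{ij}-M_{ij}|\ge1-A_{ij}\bar M_{ij},\qquad\bar M_{ij}=\tfrac12\int_{-1}^1\mathrm{sgn}(M_{ij}-z)\,dz.$$

Subtracting $z$ from all entries raises the rank by at most one. Hence $\mathrm{err}_1(M)\ge1-6\epsilon$, and by Jensen's inequality $\mathrm{err}_p(M)\ge(1-6\epsilon)^p\ge1-\delta$. □

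### 3.6 Exactly completable instances

To get error zero we can no longer erase records. Instead we hide one extra item in each record, and give the rare records that cannot be interpolated a second way to recover $a$.

**Lemma 14.** *For every $d$ and $\eta>0$ there is a $(d,\rho,\eta)$-gadget with $\rho^2=\frac{d+1}{d+2}$, and a matrix $K$ of rank at most $3d+2$, such that $K(u_1,v)=a$ always holds under $\nu_a$.*

*Proof.* Form a record from $m=d+1$ items, with $R\ge16/\eta^2$. Let $[y]_0\in[0,N)$ and $[y]_1\in[-N/2,N/2)$ be two integer representatives of a residue. Call $c$ *$j$-safe* if both $[c]_j\pm\Theta$ lie in the range of $[\cdot]_j$, where $\Theta=R\max\Phi$. For $N>4\Theta$, every residue is $j$-safe for some $j$.

Call the record *regular* if its names are distinct and, for some $j$, all its $c_i$ are $j$-safe. An irregular record has a repeated name, or one of $c_2,\dots,c_m$ is unsafe for some $j$. So conditioned on any value of item $1$, the record is irregular with probability at most $\theta=m^2/H+4m\Theta/N$.

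Draw independent uniform *tags* $z_1,\dots,z_d\in[2d]$. Draw $\mathbf b$ uniformly from the vectors in $\{\pm1\}^{2d}$ that have sum zero and satisfy $\mathbf b_{z_i}=a$ for all $i$. By symmetry, $\mathbf b$ is uniform among sign vectors of sum zero, for either $a$, and it is independent of the record. For $i\le d$, let $u_i$ be item $i$ with its tag. Let $v$ be the record, together with $\mathbf b$ if the record is irregular. This gives (G1).

For regular $v$, we have $T_af=\bar T_a\bar f$, where $\bar f$ averages $f$ over the tag. By Jensen's inequality, irregular $v$ contribute at most $\mathbb E_a[f(u_1)^2\mathbf 1_{\rm irregular}]\le\theta\|f\|^2$ to $\|T_af\|^2$. So for mean zero $f$, (2) gives

$$d\|T_af\|^2\le\Big(\frac d{d+1}+d\theta\Big)\|f\|^2,\qquad d\|T_+f-T_-f\|^2\le\Big(\frac8R+4d\theta\Big)\|f\|^2.$$

This proves (G2) for large $H$ and $N$.

For (G3), take two tuples in $U^d$ with equal tags whose items differ in one position. They have a common neighbor, built from the $d+1$ items involved. Also, for a tuple of items that extends to a regular record, all choices of tags share that record as a neighbor. So the graph is connected.

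For regular $v$, fix a $j$ for which all $c_i$ are $j$-safe, and let $P_v$ have degree at most $d$ with $P_v(x_i)=[c_i]_j$. Define

$$K((x,\sigma,y,z),v)=\begin{cases}\big([y]_j-P_v(x)\big)/(\sigma t)&\text{if $v$ is regular,}\\ \mathbf b_z&\text{otherwise.}\end{cases}$$

In both cases $K(u_1,v)=a$. The regular columns span at most $2+(d+1)$ dimensions, and the others span at most $2d-1$. □

*Proof of Theorem 3.* Repeat the proof of Theorem 2. For (a) and (b), start from games with perfect completeness, with $d=4$ and $d=2$ respectively, and use the gadget and the value of $\rho$ from Lemma 14. For (c), use $d=1$ and Lemma 10. □

## 4 Conclusion

For bounded data, additive approximation is possible with no assumption on the weights or on the norm of the target, using sublinear output rank for every fixed $k$. Constant output rank suffices for $k=1$ and is NP-hard to achieve for $k\ge2$. The exact growth rate remains open. For $k=2$ it is at most polylogarithmic. For $k\ge3$, our lower bound excludes only constants while our algorithm uses a power of $n$. We also do not know the smallest rank for which the hardness holds with exact completions.
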